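# Sharp Relaxation-Weight Thresholds for MGRIT V-Cycles on Linear Diffusion Problems

Claude

*Autonomous unpublished manuscript*

**Summary.** Weighted relaxation accelerates multigrid reduction in time (MGRIT), but its convergence theory covers only two levels. We ask which weights keep the V-cycle under control as levels are added. We treat linear problems with a symmetric positive definite spatial operator, one L-stable Runge–Kutta scheme on all levels, and coarsening factor $m$. Estimates are worst-case over the spatial spectrum and the number of time steps.

For FCF-relaxation with weight $\omega$, the largest $\ell^2$-norm of the error propagator over cycles with at most $L$ coarse grids is, up to constants, $[m(\omega^2+(1-\omega)^2)]^{L/2}$. It is therefore bounded only for $m=2$ and $\omega=1/2$, and with backward Euler it is then at most $1/3$. For relaxation of higher degree, the growth is given by a transfer operator from wavelet theory. The asymptotic convergence factor has a different threshold: it is bounded in $L$ for $0\le\omega<2$ and grows exponentially for $\omega\notin[0,2]$. For backward Euler and $m\ge16$, it is below one for every $L$ if and only if $0\le\omega\le2$.

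**Keywords:** parallel-in-time, multigrid reduction in time, weighted relaxation, V-cycle, transfer operator

## 1 Introduction

Once the spatial parallelism of a simulation is used up, more processors help only if several time steps can be treated at once. Methods that do this are surveyed in [1]. Among them, multigrid reduction in time (MGRIT) [2] can coarsen until the remaining sequential solve is trivial. The number of levels then grows with the problem, so one wants estimates that do not depend on it.

Two-level convergence is well understood [3, 4], including the fact that the first iteration can be worse than later ones [5]. For unweighted relaxation, Hessenthaler et al. [6] derived multilevel error propagators and computable $\ell^2$-bounds. Zhang and Xu [7] recently proved a grid-independent contraction estimate for a three-level method with F-relaxation. Sugiyama, Schroder, Southworth and Friedhoff [8] introduced a weight $\omega$ into C-relaxation and proved a two-level $\ell^2$-bound. In their experiments, weights such as $1.3$ saved 10–20% of the iterations. They also found that weights act differently in V-cycles than on two levels, and attributed this to a multilevel interaction that they did not identify.

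In this work, we ask *for which weights a two-level bound has a counterpart that is independent of the number of levels*. To our knowledge, this question has not been considered. We study it for linear problems with a symmetric positive definite spatial operator and an L-stable scheme, in the worst case over the spectrum and the number of time steps. There are three different thresholds for FCF-relaxation.

- One V-cycle is bounded in $\ell^2$, uniformly in the number of levels, exactly when the coarsening factor is $m=2$ and $\omega=1/2$. Unweighted MGRIT fails this test.
- For each spatial mode, the corresponding condition in the maximum norm is $0\le\omega\le1$.
- The asymptotic convergence factor is uniformly bounded for $0\le\omega<2$ and unbounded for $\omega\notin[0,2]$. For backward Euler with $m\ge16$, it is below one on all of $[0,2]$.

The last threshold resembles Kahan's condition for SOR [9], but here it is a multilevel effect: with backward Euler, the two-level method converges on a larger interval.

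The first threshold arises because relaxation followed by injection is the low-pass branch of a wavelet transform, with the relaxation polynomial as its filter. The transfer operator that we use, and the role of zeros at roots of unity, are classical in that subject [10, 11]. In spatial multigrid, related ideas appear in order conditions for grid transfers [12], in estimates for iterated prolongations [13], and in grid transfers built from subdivision schemes [14]. In MGRIT the grid transfers are fixed, and the weights take over their role.

Section 2 derives the estimates for one cycle and for repeated cycles. Section 3 evaluates them, also for level-dependent weights and relaxation of higher degree. Section 4 gives explicit convergence bounds for backward Euler, with some scalar estimates deferred to Appendix A.

## 2 MGRIT V-cycles and weighted-Jacobi

### 2.1 Multilevel MGRIT method

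Consider $u'=-\mathcal Lu+f(t)$, with a constant symmetric positive definite matrix $\mathcal L$. Grid $\ell=0,\dots,L$ has spacing $m^\ell\delta_t$, where $m\ge2$. Thus grid $\ell$ consists of the C-points of grid $\ell-1$. All grids use the same Runge–Kutta scheme, and grid $L$ is solved sequentially.

Let the real rational function $\lambda(y)$ be the amplification factor of a unit step for $u'=-yu$. Throughout, we assume

$$
\lambda(0)=1,\qquad \lambda'(0)=-1,\qquad |\lambda(y)|<1\ \ (y>0),\qquad \lambda(\infty)=0. \tag{1}
$$

This holds for every consistent L-stable scheme. Diagonalizing $\mathcal L$ gives one scalar problem for each eigenvalue $x>0$ of $\delta_t\mathcal L$. All norms below refer to such a scalar problem. Space-time operator norms in $\ell^2$ are the maxima of the scalar ones. Put

$$
y_\ell=m^\ell x,\quad \mu_\ell=\lambda(y_\ell),\quad a_\ell=\mu_{\ell-1}^m,\quad d_\ell=\mu_\ell-a_\ell,\quad \epsilon_\ell=\frac{|d_\ell|}{1-|\mu_\ell|}.
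$$

We omit the level index when no confusion can arise. Positive constants $c,C$, and those implicit in $\asymp$, may depend on the scheme, $m$, the norm and the relaxation. They never depend on $x$, $L$ or the iteration number.

By (1), $\mu_\ell$ and $a_\ell$ are $1+O(y_\ell)$ for $y_\ell\le1$, and $O(1/y_\ell)$ for $y_\ell\ge1$. Since $\lambda$ is rational, $\lambda(y)=e^{-y}+c_*y^{r+1}+O(y^{r+2})$ for some $r\ge1$ and $c_*\ne0$. Hence

$$
d_\ell=c_*(1-m^{-r})y_\ell^{r+1}+O(y_\ell^{r+2}),\qquad
\epsilon_\ell\le C\min(y_\ell,y_\ell^{-1}),\qquad
\sum_\ell\min(y_\ell,y_\ell^{-1})\le4. \tag{2}
$$

#### 2.1.1 Weighted-Jacobi relaxation

Identify each grid with $\mathbb Z$. Let $(Sv)_i=v_{i-1}$ be the shift and $(Jv)_i=v_{mi}$ be injection, so that $SJ=JS^m$. On grid $\ell\ge1$, the Schur complement, the coarse operator, and ideal interpolation from grid $\ell+1$ are

$$
A_\ell=I-a_\ell S,\qquad B_\ell=I-\mu_\ell S,\qquad P_\ell=\sum_{i=0}^{m-1}(\mu_\ell S)^iJ^T .
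$$

Relaxation on grid $\ell-1$ starts with F-relaxation. Each subsequent *sweep* is a C-relaxation with weight $\omega$ followed by an F-relaxation. It multiplies the C-point error by $I-\omega A_\ell$ [8]. Several sweeps therefore multiply this error by

$$
Q_\ell=q_\ell(a_\ell S),
$$

where the *relaxation polynomial* $q_\ell(\zeta)$ is a product of factors $1-\omega+\omega\zeta$. Weighted FCF-relaxation has a single factor, with a real weight $\omega_\ell$. If conjugate pairs of weights are allowed, every real polynomial with $q(1)=1$ occurs.

#### 2.1.2 V-cycle error propagator

Define

$$
K_\ell=B_\ell^{-1}A_\ell=I+d_\ell SB_\ell^{-1},\qquad G_\ell=(I-K_\ell)Q_\ell .
$$

Here $G_\ell$ is the two-level propagator of [8]. In every $\ell^p$-norm,

$$
\|K_\ell-I\|\le\epsilon_\ell,\qquad\text{and}\qquad A_\ell G_\ell=-d_\ell SK_\ell Q_\ell. \tag{3}
$$

Let $E_\ell$ propagate the C-point error $u$ of a V-cycle started on grid $\ell-1$. The exact solution of the coarse equation is $K_\ell Q_\ell u$. The recursive cycle starts from zero and approximates this solution with error $P_\ell E_{\ell+1}JK_\ell Q_\ell u$. As in the unweighted case [6], this gives

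$$
E_\ell=G_\ell+P_\ell E_{\ell+1}JK_\ell Q_\ell,\qquad E_{L+1}=0. \tag{4}
$$

The full propagator $E=E^{(L)}:=E_1$ is thus

$$
E=\sum_{\ell=1}^LT_\ell,\qquad T_\ell=P_1\cdots P_{\ell-1}G_\ell W_\ell,\qquad
W_\ell=(JK_{\ell-1}Q_{\ell-1})\cdots(JK_1Q_1). \tag{5}
$$

The operator $E$ is lower triangular and block Toeplitz. On $N_t$ time points with an exact initial value, the propagator is a finite section of $E$. Consequently $\|E^n\|_p$ is the supremum over $N_t$ of the corresponding finite-grid norms. We study

$$
\mathcal N_p(L)=\max_{L'\le L}\ \sup_{x>0}\|E^{(L')}\|_p,\qquad
\rho(L)=\sup_{x>0}\ \lim_{n\to\infty}\|(E^{(L)})^n\|_2^{1/n}.
$$

On a fixed grid, the iteration terminates after finitely many steps. The *asymptotic convergence factor* $\rho(L)$ measures convergence uniformly in $N_t$, as the two-level bound of [8] does.

### 2.2 Convergence estimate for one V-cycle

We treat two cases together:

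- **(a)** FCF-relaxation with a bounded sequence of weights $\omega_1,\omega_2,\dots$, and $1\le p\le\infty$;
- **(b)** one polynomial $q$ of any degree on all levels, and $p=2$.

#### 2.2.1 The limit of small time steps

Put $D_\ell=m^{1/p}Jq_\ell(S)$. We claim that there are $\kappa\ge0$ and $\sigma_\ell\ge\max(1,|q_\ell(0)|)$ such that

$$
\|D_j\cdots D_{i+1}\|_p\asymp(1+j-i)^\kappa\,\sigma_{i+1}\cdots\sigma_j\qquad(0\le i\le j). \tag{6}
$$

In case (a),

$$
D_j\cdots D_{i+1}=m^{(j-i)/p}J^{j-i}\prod_{\ell=i+1}^j\big(1-\omega_\ell+\omega_\ell S^{m^{\ell-i-1}}\big).
$$

The powers of $S$ in the expanded product are distinct and smaller than $m^{j-i}$. The rows therefore have disjoint supports, and the operator norm is the $\ell^{p'}$-norm of one row, where $1/p+1/p'=1$. Thus (6) is an equality, with $\kappa=0$ and $\sigma_\ell=\sigma(\omega_\ell,p)$, where

$$
\sigma(\omega,p):=m^{1/p}\,\|(1-\omega,\omega)\|_{p'} .
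$$

Hölder's inequality gives $\sigma(\omega,p)\ge1$.

In case (b), define the *transfer operator* on functions on the unit circle by

$$
(\mathcal Tf)(z)=\sum_{\zeta^m=z}|q(\zeta)|^2f(\zeta).
$$

Then $Df(S)D^*=(\mathcal Tf)(S)$, so $\|D^n\|_2^2=\|\mathcal T^n1\|_\infty$. Since $\mathcal T$ is positive, this is also the norm of $\mathcal T^n$ on the invariant space of trigonometric polynomials of degree at most $\deg q$. The Jordan form gives (6) with $\sigma_\ell=\sigma$, where $\sigma^2$ is the spectral radius on that space. Finally, $(\mathcal T^n1)(1)\ge1$ and $(D^n)_{00}=(\sqrt m\,q(0))^n$, so $\sigma\ge\max(1,|q(0)|)$.

In both cases, $\Gamma_n=(1+n)^\kappa\sigma_1\cdots\sigma_n$ is nondecreasing.

#### 2.2.2 Upper and lower bounds

The interpolation $P_\ell$ is $\pi_\ell$ times an isometry, where $\pi_\ell=\|(1,\mu_\ell,\dots,\mu_\ell^{m-1})\|_p$. With $\widetilde D_\ell=\pi_\ell JK_\ell Q_\ell$, it follows that

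$$
\|T_\ell\|=\|G_\ell\widetilde D_{\ell-1}\cdots\widetilde D_1\|.
$$

The estimates of Section 2.1 give

$$
\|\widetilde D_\ell-D_\ell\|\le Cy_\ell\quad(y_\ell\le1),\qquad
\|\widetilde D_\ell\|\le|q_\ell(0)|+\frac C{y_\ell}\le\sigma_\ell\Big(1+\frac C{y_\ell}\Big)\quad(y_\ell>1). \tag{7}
$$

Suppose that $y_j\le1$, and expand $\widetilde D_j\cdots\widetilde D_1$ in the differences $\widetilde D_\ell-D_\ell$. Consider the term with differences at the positions $\ell\in X$. Applying (6) to each run of unperturbed factors bounds it by

$$
C\,\Gamma_j\prod_{\ell\in X}C(1+j-\ell)^\kappa y_\ell .
$$

Since $\sum_{\ell\le j}(1+j-\ell)^\kappa y_\ell\le Cy_j$, summing over nonempty $X$ gives

$$
\|\widetilde D_j\cdots\widetilde D_1-D_j\cdots D_1\|\le Cy_j\Gamma_j. \tag{8}
$$

For the upper bound, use (6) and (8) on the levels with $y_j\le1$, and (7) on the others. This gives $\|\widetilde D_{\ell-1}\cdots\widetilde D_1\|\le C\Gamma_L$ for every $x$ and every $\ell\le L$. Since $\|G_\ell\|\le C\epsilon_\ell$, (2) yields

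$$
\|E\|\le C\Gamma_L\sum_\ell\epsilon_\ell\le C\Gamma_L. \tag{9}
$$

For the lower bound, choose $x$ so that $y_L$ is a small constant independent of $L$. By (2), $d_L$ is then a nonzero constant. By (6) and (8), $\|\widetilde D_L\cdots\widetilde D_1\|\ge c\Gamma_L$. Moreover, (3) gives $\widetilde D_L=-\pi_Ld_L^{-1}JS^{-1}A_LG_L$. Therefore

$$
\|E^{(L)}-E^{(L-1)}\|=\|T_L\|\ge\frac{|d_L|}{2m}\,c\,\Gamma_L. \tag{10}
$$

**Theorem 1.** *Assume (1).*

*(a) For FCF-relaxation with a bounded sequence of weights, and $1\le p\le\infty$,*
$$
\mathcal N_p(L)\asymp\prod_{\ell=1}^L\sigma(\omega_\ell,p).
$$

*(b) For a fixed relaxation polynomial $q$,*
$$
\mathcal N_2(L)\asymp\|\mathcal T^L1\|_\infty^{1/2}.
$$

*Proof.* Estimates (9) and (10), with $E^{(0)}=0$, give $\mathcal N_p(L)\asymp\Gamma_L$. Section 2.2.1 identifies $\Gamma_L$. ∎

**Remark 1.** The lower bound in case (a) does not need a long coarsest grid. The norm of $D_L\cdots D_1$ is attained on its row with index $1$. The argument for (10) then uses only the points $0,\dots,m+1$ of grid $L$. The growth thus occurs already for $N_t\asymp m^L$.

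### 2.3 Convergence estimate for repeated V-cycles

We now consider FCF-relaxation with the same weight $\omega$ on all levels, and set

$$
\vartheta=\max(1,|1-\omega|).
$$

#### 2.3.1 Lower bound from the generating function

Assume that $\omega\notin\{0,2\}$ and that $L$ is large. Write $y=y_L$, and restrict to $y\le1/L$.

Split grid $\ell$ into blocks of $H_\ell=m^{L-\ell}$ points, starting at multiples of $H_\ell$. Every factor in (5) is then block Toeplitz. Denote its matrix generating function by a hat, so that $\|E^n\|_2=\max_{|z|=1}\|\hat E(z)^n\|_2$. The functions $\hat J$ and $\hat P_\ell$ are constant. On grid $\ell$,

$$
\hat S=\begin{pmatrix}0&z\\ I&0\end{pmatrix},\qquad
\hat B_\ell^{-1}=\frac1{1-\tau_\ell z}\sum_{i<H_\ell}(\mu_\ell\hat S)^i,\qquad \tau_\ell=\mu_\ell^{H_\ell}.
$$

*The leading coefficient at infinity.* As $z\to\infty$, $\hat S^{-1}$ tends to the nilpotent upper shift $U_\ell$. Hence

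$$
\hat K_\ell\to I+d_\ell(U_\ell-\mu_\ell I)^{-1},\qquad
\hat Q_\ell\hat S^{-1}\to\omega a_\ell I+(1-\omega)U_\ell. \tag{11}
$$

Write each $Q_j$ as $(Q_jS^{-1})S$, and move the last factor to the right using $SJ=JS^m$. This expresses $T_\ell$ as a product of factors with finite limits at infinity, times $S^{k_\ell}$ on grid 1, where $k_\ell=1+m+\dots+m^{\ell-1}$. The same holds for $W_L$ with the exponent $k_{L-1}$.

Since $k_{L-1}<H_1$, we have $\hat T_\ell=O(|z|)$ for $\ell<L$, and $z^{-1}\hat W_L$ tends to a row vector $\mathbf w^T$. The scalar $z^{-1}\hat G_L$ tends to $\omega a_Ld_L/\mu_L$. With the column vector $\mathbf h=\hat P_1\cdots\hat P_{L-1}$, we obtain

$$
\lim_{z\to\infty}z^{-2}\hat E(z)=d_LF(y),\qquad F(y)=\frac{\omega a_L}{\mu_L}\,\mathbf h\mathbf w^T .
$$

*Return to the unit circle.* For $0<y\le1/L$ we have $e^{-2y}\le\tau_\ell<1$, so $\prod_\ell\tau_\ell\ge e^{-2}$. Each $B_\ell^{-1}$ occurs at most once in each term of (5). The function

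$$
z^{-2}\hat E(z)\prod_{\ell=1}^L\frac{1-\tau_\ell z}{z-\tau_\ell}
$$

is therefore holomorphic on $|z|\ge1$, including infinity. Its scalar factors have modulus one on the unit circle. The maximum principle, applied to its $n$th power, gives

$$
\|E^n\|_2\ge(e^{-2}|d_L|)^n\,\|F(y)^n\|_2,\qquad F^n=(\operatorname{tr}F)^{n-1}F. \tag{12}
$$

*The size of $F$.* Formula (11) extends $F$ holomorphically to complex $|y|\le1/L$. There, $|d_\ell|\le CH_\ell^{-2}$ and

$$
\|(U_\ell-\mu_\ell I)^{-1}\|_2\le\sum_{i=1}^{H_\ell}|\mu_\ell|^{-i}\le CH_\ell .
$$

Every factor of $F$ is thus bounded by a constant, so $\|F\|_2\le C^L$.

At $y=0$, all entries of $\mathbf h$ are one. Apart from zeros, the entries of $\mathbf w$ are the coefficients of the nonconstant terms of $\prod_{j=0}^{L-2}(1-\omega+\omega\zeta^{m^j})$. Therefore

$$
\operatorname{tr}F(0)=\omega\big(1-(1-\omega)^{L-1}\big),\qquad
\|F(0)\|_2^2=\omega^2m^{L-1}\big[(\omega^2+(1-\omega)^2)^{L-1}-(1-\omega)^{2L-2}\big].
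$$

Since $\omega\notin\{0,2\}$, these give $|\operatorname{tr}F(0)|\ge c\vartheta^L$ and $\|F(0)\|_2\ge c\,\sigma(\omega,2)^L$ for large $L$.

To pass to positive $y$, we use the two-constants theorem for a slit disc [15, Sections 4.3 and 4.5]. It states that if $f$ is holomorphic and $\|f\|\le M$ on $|y|\le R$, then for $0<\delta<1$,

$$
\|f(0)\|\le M^\eta\Big(\max_{[\delta R,R]}\|f\|\Big)^{1-\eta},\qquad \eta=\tfrac4\pi\arctan\sqrt\delta .
$$

Take $R=1/L$ and $\delta=L^{-2}$, so that $\eta\le2/L$. Applying the theorem to $\operatorname{tr}F$ with $M=C^L$, and to $F^n$ with $M=C^{nL}$, gives

$$
\max_{[L^{-3},L^{-1}]}|\operatorname{tr}F|\ge c\vartheta^L,\qquad
\max_{[L^{-3},L^{-1}]}\|F^n\|_2\ge c^n\sigma(\omega,2)^L. \tag{13}
$$

#### 2.3.2 Upper bound from residual propagation

We follow a unit residual $\mathbf e_i$ at point $i$ of grid 1 through the cycle. Put

$$
u^\ell=W_\ell A_1^{-1}\mathbf e_i,\qquad v^\ell=K_\ell Q_\ell u^\ell,\qquad i_1=i,\qquad i_{\ell+1}=\lceil i_\ell/m\rceil .
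$$

We claim that $u^\ell$ vanishes before $i_\ell$ and continues from there as $(\alpha,\beta,a_\ell\beta,a_\ell^2\beta,\dots)$. For $\ell=1$ this holds with $(\alpha,\beta)=(1,a_1)$. If it holds on level $\ell$, then the entries of $v^\ell$, counted from $i_\ell$, are

$$
v_0=(1-\omega)\alpha,\quad v_1=\omega a\alpha+(1-\omega)(\beta+d\alpha),\quad
v_k=(\mu-\omega d)\mu^{k-2}(\beta+d\alpha)\ \ (k\ge2). \tag{14}
$$

Hence $u^{\ell+1}=Jv^\ell$ has the claimed form, and the pair changes by

$$
(\alpha,\beta)\mapsto(v_k,v_{k+m}),\qquad k=mi_{\ell+1}-i_\ell\in\{0,\dots,m-1\}. \tag{15}
$$

This reduces the estimate to $2\times2$ matrices. In (14), (15) and the next lemma, the weight may depend on the level, and $\vartheta$ may be any number that is at least one.

**Lemma 1.** *Let $\nu_\ell$ be norms on pairs with $\nu_1(1,a_1)\le1$, and let $\gamma_\ell\ge1$ and $t_\ell\ge\epsilon_\ell$. Suppose that:*

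1. *the map (15) has norm at most $\vartheta$ from $\nu_\ell$ to $\nu_{\ell+1}$ when $k=0$, and at most $\vartheta\gamma_\ell$ otherwise;*
2. *the sequence (14) satisfies $|d_\ell|\,\|v\|_1\le t_\ell\,\nu_\ell(\alpha,\beta)$.*

*Then $\lim_n\|E^n\|_2^{1/n}\le\vartheta^Ls_{L+1}$, where*

$$
s_1=0,\qquad s_{\ell+1}=\gamma_\ell\big((1+t_\ell)s_\ell+t_\ell\big). \tag{16}
$$

*Proof.* Let $\mathcal R=A_1EA_1^{-1}$ and $Z_\ell=K_1J^T\cdots K_{\ell-1}J^T$. Since $B_\ell P_\ell=J^TA_{\ell+1}$, we have $A_1P_1\cdots P_{\ell-1}=Z_\ell A_\ell$. By (3) and (5),

$$
\mathcal R\mathbf e_i=-\sum_{\ell=1}^Ld_\ell Z_\ell Sv^\ell .
$$

Let $\ell(i)\le L$ be the coarsest grid containing the point $i$. Put $g_\ell=\gamma_\ell\cdots\gamma_L$ and $g_{L+1}=1$, and define $\|f\|_g=\sum_ig_{\ell(i)}|f_i|$. On the levels $\ell<\ell(i)$ we have $k=0$ in (15). The hypotheses therefore give

$$
|d_\ell|\,\|v^\ell\|_1\le\vartheta^Lt_\ell\,g_{\ell(i)} .
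$$

If $\bar g_\ell$ is the norm of $Z_\ell$ from $\|\cdot\|_1$ to $\|\cdot\|_g$, it follows that $\|\mathcal R\|_g\le\vartheta^L\sum_\ell t_\ell\bar g_\ell$.

The telescoping identity

$$
Z_\ell=(J^T)^{\ell-1}+\sum_{j<\ell}Z_j(K_j-I)(J^T)^{\ell-j}
$$

gives $\bar g_\ell\le g_\ell+\sum_{j<\ell}t_j\bar g_j$. By induction, $\sum_{j<\ell}t_j\bar g_j\le g_\ell s_\ell$. Thus $\|\mathcal R\|_g\le\vartheta^Ls_{L+1}$.

Finally, $\|\cdot\|_g$ is equivalent to $\|\cdot\|_1$, and the generating function shows that $\|\mathcal R^n\|_2\le\sqrt{H_1}\,\|\mathcal R^n\|_1$. Since $A_1$ is boundedly invertible, taking $n$th roots proves the claim. ∎

**Theorem 2.** *Assume (1), and use FCF-relaxation with a fixed real weight $\omega$.*

*(a) If $\omega\notin\{0,2\}$, there is $b>0$ such that, for all large $L$ and all $n\ge1$,*
$$
\rho(L)\ge L^{-b}\vartheta^L,\qquad \sup_{x>0}\|E^n\|_2\ge L^{-bn}\sigma(\omega,2)^L .
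$$

*(b) If $(m,\omega)\ne(2,2)$, then $\rho(L)\le C\vartheta^L$.*

*Proof.* For (a), combine (12) and (13). By (2), $|d_L|\ge cL^{-3(r+1)}$ on $[L^{-3},L^{-1}]$.

For (b), note that $|\omega|\le1+|1-\omega|\le2\vartheta$, with equality throughout only at $\omega=2$. We can therefore choose $\Lambda\ge1$ and $1\le\gamma<m$ with $|\omega|+|1-\omega|/\Lambda\le\vartheta\gamma$. Use the norm $\nu=\max(|\alpha|/\Lambda,|\beta|)$.

As $y_\ell\to0$, the images in (15) for $k=0$, $k=1$ and $k\ge2$ tend to

$$
((1-\omega)\alpha,\beta),\qquad(\omega\alpha+(1-\omega)\beta,\beta),\qquad(\beta,\beta).
$$

These maps have norms at most $\vartheta$, $\vartheta\gamma$ and $1$. As $y_\ell\to\infty$, the images tend to $((1-\omega)\alpha,0)$, $((1-\omega)\beta,0)$ and $0$. These maps have norms at most $\vartheta$.

The actual maps differ from the first limits by $O(y_\ell)$ when $y_\ell\le1$, and from the second by $O(1/y_\ell)$ otherwise. Set

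$$
\nu_\ell=\nu\Big/\prod_{j<\ell}\big(1+C\min(y_j,y_j^{-1})\big).
$$

The product is bounded by (2). Lemma 1 now applies with $t_\ell=C\epsilon_\ell$, with $\gamma_\ell=\gamma$ for $y_\ell\le1$, and with $\gamma_\ell=1$ otherwise. From (16),

$$
s_{L+1}\le\prod_j(1+t_j)\sum_\ell t_\ell\,\gamma_\ell\cdots\gamma_L\le C\sum_{k\ge0}(\gamma/m)^k\le C. \qquad ∎
$$

## 3 Evaluating the Convergence Estimates

### 3.1 Weights that give a bounded cycle

**Corollary 1.** *Assume (1).*

1. *For FCF-relaxation with a fixed weight and $1\le p<\infty$, $\mathcal N_p(L)$ is bounded if and only if $m=2$ and $\omega=1/2$. For $p=\infty$, it is bounded if and only if $0\le\omega\le1$.*
2. *For FCF-relaxation with $m=2$ and bounded level-dependent weights, $\mathcal N_2(L)$ is bounded if and only if $\sum_\ell(\omega_\ell-1/2)^2<\infty$.*
3. *If $\mathcal N_2(L)$ is bounded for a fixed polynomial $q$, then $\deg q\ge m-1$. If in addition all its weights are real, then $m=2$ and one weight equals $1/2$.*

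*Proof.* Part 1 is the equality case in Hölder's inequality. Part 2 follows from $\sigma(\omega,2)^2=1+(2\omega-1)^2$, which holds for $m=2$.

For part 3, fix $1\le j<m$. Keeping only some of the nonnegative terms in $\mathcal T^{n+1}1$ gives

$$
(\mathcal T^{n+1}1)(1)\ge(\mathcal T^n1)(1)+\prod_{k=1}^{n+1}\big|q(e^{2\pi\mathrm ij/m^k})\big|^2 .
$$

Since $q(1)=1$, the product has a positive limit unless one factor vanishes. Boundedness therefore forces a zero $e^{2\pi\mathrm ij/m^{k_j}}$ of $q$ for each $j$. These $m-1$ zeros are distinct.

A nonzero real weight contributes only the real zero $1-1/\omega$. The zero for $j=1$ is real only if $m^{k_1}=2$. It then equals $-1$, which means $\omega=1/2$. ∎

The growth cannot be removed by a fixed number of further cycles. If $\omega\notin\{0,2\}$ and $(m,\omega)\ne(2,1/2)$, Theorem 2(a) shows that, for large $L$, at least $cL/\log L$ cycles are needed to guarantee a reduction of every error in $\ell^2$.

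### 3.2 Growth rates for particular weights

Let $m=2$ and $\deg q\le2$. On the unit circle, write $|q|^2=c_0+c_1(z+z^{-1})+c_2(z^2+z^{-2})$. On the invariant span of $1$ and $z+z^{-1}$, the operator $\mathcal T$ has the matrix

$$
\begin{pmatrix}2c_0&4c_1\\2c_2&2c_1\end{pmatrix}.
$$

For the weights $(1/2,\omega)$, its eigenvalues are $1$ and $(\omega^2+(1-\omega)^2)/2$. One sweep with weight $1/2$ thus allows a second sweep with $|\omega-1/2|<\sqrt3/2$ without loss of boundedness.

Table 1 lists some values. The weights $1.3$ and $(2.0,0.9)$ are the best level-independent choices found for the multilevel heat equation experiments in [8].

| Weights | $0.5$ | $0.7$ | $1.0$ | $1.3$ | $1.6$ | $(0.5,1.3)$ | $(1.0,1.0)$ | $(2.0,0.9)$ |
|---|---|---|---|---|---|---|---|---|
| $\sigma^2$ | 1 | 1.16 | 2 | 3.56 | 5.84 | 1 | 2 | 7.65 |
| $\chi$ | 0 | 0.11 | 0.50 | 0.92 | 1.27 | 0 | 0.50 | 1.47 |

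**Table 1.** Rounded exponents $\chi$ in $\mathcal N_2(L)\asymp2^{\chi L}$ for $m=2$. They are the same for all schemes satisfying (1).

This growth is compatible with the flat heat equation rates in [8]. Those rates are residual ratios over the last five iterations. They correspond more closely to $\rho(L)$, which is bounded at $\omega=1.3$ by Theorem 2(b).

## 4 Results for Backward Euler

Now let $\mu=1/(1+y)$ and $a=(1+y/m)^{-m}$. Then $e^{-y}\le a\le\mu$, and

$$
y\epsilon=1-\frac a\mu=\frac{m-1}m\int_0^y\frac{s\,ds}{(1+s/m)^{m+1}} . \tag{17}
$$

We will use the bounds

$$
\epsilon\le\min\Big\{\frac y2,\ \frac1e,\ \frac9{16}\,\frac{m-1}m(1-\mu)\Big\}. \tag{18}
$$

The first two follow from $y\epsilon\le1-(1+y)e^{-y}=\int_0^yse^{-s}ds$; see also [7, Lemma 2]. For the third, insert

$$
(1+s/m)^{m+1}\ge1+s+\frac{s^2}2\ge\frac{16(1+s)^2}{9(2+s)}
$$

into (17), and use $\int_0^ys(2+s)(1+s)^{-2}ds=y(1-\mu)$. The last displayed inequality amounts to $2-5s+2s^2+\frac92s^3\ge0$. This follows from $s^2\ge s-\frac14$ and $s^3\ge\frac34s-\frac14$ for $s\ge0$.

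### 4.1 Contraction with averaged relaxation

The smallest degree allowed by Corollary 1 is attained by

$$
q(\zeta)=\frac{1+\zeta+\dots+\zeta^{m-1}}m . \tag{19}
$$

This relaxation needs only real arithmetic: one averages the iterates obtained after $0,1,\dots,m-1$ unweighted sweeps. For $m=2$, it is FCF-relaxation with $\omega=1/2$.

**Theorem 3.** *For backward Euler and the relaxation (19), $\|E\|_2\le1/m$ for all $L$ and all $x>0$. For $m=2$, $\|E\|_2\le1/3$.*

*Proof.* The rows of $JQ_\ell$ have disjoint supports, so $\|JQ_\ell\|_2^2=q(a^2)/m$. Also $\|P_\ell\|_2^2=mq(\mu^2)$. Since $K_\ell$ and $Q_\ell$ commute and $a\le\mu$, (4) gives

$$
\|E_\ell\|_2\le\epsilon q(\mu)+(1+\epsilon)q(\mu^2)\|E_{\ell+1}\|_2 .
$$

The bound $\|E_\ell\|_2\le1/k$ follows by downward induction, provided that

$$
(k+1)\,\epsilon\,q(\mu)\le1-q(\mu^2). \tag{20}
$$

For $m=2$, we have $\epsilon=y/(2+y)^2\le(1-\mu)/4$ and $1-q(\mu^2)=(1-\mu)q(\mu)$. So (20) holds with $k=3$.

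For $m\ge3$, Chebyshev's sum inequality gives the last step in

$$
\frac{1-q(\mu^2)}{1-\mu}=\frac1m\sum_{i=0}^{m-1}\sum_{j=0}^{2i-1}\mu^j
\ge\frac1m\sum_{j=0}^{m-1}\Big(m-1-\frac j2\Big)\mu^j\ge\frac34(m-1)q(\mu).
$$

Together with (18) and $3(m+1)\le4m$, this proves (20) with $k=m$. ∎

The final interpolation to the finest F-points has norm at most $\sqrt m$. The cycle is therefore also a contraction on the whole fine grid.

### 4.2 The interval of convergent weights

**Theorem 4.** *Use backward Euler, FCF-relaxation and $m\ge16$. If $0\le\omega_\ell\le2$ on every level, then $\rho(L)\le0.99$ for all $L$. For a fixed real weight, $\rho(L)<1$ for every $L$ if and only if $0\le\omega\le2$.*

*Proof.* Necessity follows from Theorem 2(a). For the upper bound, apply Lemma 1 with $\nu_\ell=\max(|\alpha|,|\beta|/a_\ell)$.

Suppose that $\nu_\ell(\alpha,\beta)\le1$ and $0\le\omega\le2$. Then $|\beta+d\alpha|\le\mu$ and $|\mu-\omega d|\le\mu$. By (14), $|v_k|\le\mu^k$ for $k\ne1$. In particular, $|v_{k+m}|\le\mu^m=a_{\ell+1}$. The remaining entry satisfies

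$$
|v_1|\le|\omega a+(1-\omega)d|+|1-\omega|a\le\max(\mu,3a-d),
$$

because the middle expression is convex in $\omega$ and can be checked at $\omega=0$ and $\omega=2$. The hypotheses of Lemma 1 thus hold with $\vartheta=1$ and

$$
\gamma=\max(1,3a-d),\qquad t=\epsilon+2d\max(a-d,0). \tag{21}
$$

Appendix A shows that (16) then gives $s_{L+1}<0.99$. ∎

**Remark 2.** This threshold cannot be seen on two levels. Summing the absolute values of the coefficients of $G_\ell$ gives, for every $m\ge2$,

$$
\|G_\ell\|_2\le d|1-\omega|+\epsilon|a+(1-\omega)d|\le\vartheta\epsilon\le\vartheta/e .
$$

For $1<|1-\omega|<e$, every two-level method in the hierarchy is thus a contraction, while $\rho(L)\to\infty$. The factor $(1-\omega)^{L-1}$ in $\operatorname{tr}F(0)$ shows the cause. Each level leaves a fraction $1-\omega$ of a C-point residual in place, and these fractions multiply at points that belong to many grids.

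## 5 Conclusions

For linear symmetric positive definite problems and L-stable schemes, we determined up to constants how the worst-case norm of a weighted MGRIT V-cycle grows with the number of levels. Among FCF-relaxations with a fixed weight, only $\omega=1/2$ with $m=2$ is bounded in $\ell^2$. For general $m$, a fixed relaxation needs at least $m-1$ sweeps. For backward Euler, that many suffice to give a contraction.

The asymptotic factor tolerates many more weights, but it grows exponentially with the number of levels once $\omega$ leaves $[0,2]$. The weight $1/2$ controls the worst case in every cycle; we do not claim that it minimizes typical iteration counts.

The constant $0.99$ in Theorem 4 has not been optimized. For $2\le m\le15$, we have shown that the asymptotic factor is bounded on $[0,2]$, except possibly at $(m,\omega)=(2,2)$. Whether it stays below one on that whole interval for backward Euler remains open.

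## References

1. M. J. Gander. 50 years of time parallel time integration. In *Multiple Shooting and Time Domain Decomposition Methods*, Springer, 2015, 69–113.
2. R. D. Falgout, S. Friedhoff, Tz. V. Kolev, S. P. MacLachlan, J. B. Schroder. Parallel time integration with multigrid. *SIAM J. Sci. Comput.* 36 (2014), C635–C661.
3. V. A. Dobrev, Tz. Kolev, N. A. Petersson, J. B. Schroder. Two-level convergence theory for multigrid reduction in time (MGRIT). *SIAM J. Sci. Comput.* 39 (2017), S501–S527.
4. B. S. Southworth. Necessary conditions and tight two-level convergence bounds for Parareal and multigrid reduction in time. arXiv:1810.07292.
5. B. S. Southworth, W. Mitchell, A. Hessenthaler, F. Danieli. Tight two-level convergence of linear Parareal and MGRIT: extensions and implications in practice. arXiv:2010.11879.
6. A. Hessenthaler, B. S. Southworth, D. Nordsletten, O. Röhrle, R. D. Falgout, J. B. Schroder. Multilevel convergence analysis of multigrid-reduction-in-time. arXiv:1812.11508.
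7. L. Zhang, Z. Xu. Mean-square convergence analysis of a three-level MGRIT method for linear stochastic evolution equations with additive noise. arXiv:2610.39962.
8. M. Sugiyama, J. B. Schroder, B. S. Southworth, S. Friedhoff. Weighted relaxation for multigrid reduction in time. arXiv:2107.02290.
9. W. Kahan. *Gauss–Seidel Methods of Solving Large Systems of Linear Equations.* PhD thesis, University of Toronto, 1958.
10. W. M. Lawton. Necessary and sufficient conditions for constructing orthonormal wavelet bases. *J. Math. Phys.* 32 (1991), 57–61.
11. A. S. Cavaretta, W. Dahmen, C. A. Micchelli. Stationary subdivision. *Mem. Amer. Math. Soc.* 93 (1991), no. 453.
12. P. W. Hemker. On the order of prolongations and restrictions in multigrid procedures. *J. Comput. Appl. Math.* 32 (1990), 423–429.
13. Z. Chen. The analysis of intergrid transfer operators and multigrid methods for nonconforming finite elements. *Electron. Trans. Numer. Anal.* 6 (1997), 78–96.
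14. M. Charina, M. Donatelli, L. Romani, V. Turati. Multigrid methods: grid transfer operators and subdivision schemes. arXiv:1608.03524.
15. T. Ransford. *Potential Theory in the Complex Plane.* Cambridge University Press, 1995.

## Appendix A: Bound for the Recursion in Theorem 4

Let $m\ge16$, and let $\gamma,t$ be given by (21). Since $d=\epsilon(1-\mu)$,

$$
t\le\epsilon\big(1+2\mu(1-\mu)\big)\le\tfrac32\epsilon .
$$

**Levels with $y\le1.1$.** Here $\gamma\le3\mu$, and we claim that

$$
\gamma t\le\tfrac{13}8y,\qquad \gamma t\le\tfrac12,\qquad \gamma(1+t)\le3. \tag{22}
$$

The first bound follows from $\epsilon\le y/2$ and $\mu+2\mu^2(1-\mu)\le13/12$ on $[0,1]$. The maximum of this cubic is at $\mu=(2+\sqrt{10})/6$ and is below $1.07$.

If $\gamma=1$, the other two bounds follow from $t\le\frac{27}{32}(1-\mu)<\frac12$. Otherwise put $u=8\epsilon/3$. By (18), $1-\mu\ge2u/3$, so

$$
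\gamma=3-(1-\mu)(3+4\epsilon)\le3-2u-u^2,\qquad t\le\tfrac9{16}u .
$$

This gives $\gamma(1+t)\le3-2u+\frac{27}{16}u\le3$. The maximum of $u(3-2u-u^2)$ for $u\ge0$ is at $u=(\sqrt{13}-2)/3$ and is below $0.88<8/9$. Hence $\gamma t\le\frac12$.

**Levels with $y>1.1$.** The ratio $a/\mu$ decreases in both $y$ and $m$, and it is below $3/4$ at $y=1.1$, $m=16$. Hence $3a-d=4a-\mu<2\mu<1$, and $\gamma=1$.

Next, $2d(a-d)=2d(\mu-2d)\le\mu^2/4$. Also $2ad\le a/(\mu y)$, because $2\mu^2y\le1$. With (17) and (18), these give

$$
t\le\min\Big(\frac1e+\frac{\mu^2}4,\ \frac1y\Big)\le\min\Big(0.43,\ \frac1y\Big). \tag{23}
$$

**The recursion.** Adding levels at either end can only increase the final value of (16). We may therefore assume that $y_j\le1.1<y_{j+1}$ for some $1\le j<L$. Write $y=y_j$.

By (22) and induction, $s_\ell\le y_\ell/8$ and $s_{\ell+1}\le2y_\ell$ for $\ell\le j$. Using $y/(1+y)\le(1+4y)/9$, we also have

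$$
s_{j+1}\le\frac12+\frac y8\Big(\frac3{1+y}+\frac12\Big)\le0.542+0.23y .
$$

For $\ell>j$, the recursion reads $1+s_{\ell+1}=(1+t_\ell)(1+s_\ell)$. Put $\xi=1/y_{j+1}$, so that $\xi\le\min(1,1/(16y))$. By (23) and $e^{\xi/15}\le1+0.069\xi$,

$$
\prod_{\ell>j}(1+t_\ell)\le\big(1+\min(0.43,\xi)\big)e^{\xi/15}
\le1+\min(0.43,\xi)+0.1\xi\le\min\Big(1.53,\ 1+\frac{0.07}y\Big).
$$

Therefore

$$
1+s_{L+1}\le\min(1+2y,\ 1.542+0.23y)\cdot\min\Big(1.53,\ 1+\frac{0.07}y\Big).
$$

There are three ranges.

- For $y\le1/8$, the right side is at most $1.25\cdot1.53<1.92$.
- On $[1/8,0.3]$, it is at most the convex function $(1+2y)(1+0.07/y)$, whose endpoint values are $1.95$ and $1.973\ldots$
- On $[0.3,1.1]$, it is at most the convex function $(1.542+0.23y)(1+0.07/y)$, whose endpoint values are $1.9869$ and $1.909\ldots$

In every case, $s_{L+1}<0.99$. ∎
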